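\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb{R}}
\def\A{\mathbb{A}}
\def\F{\mathcal{F}}
\def\W{\mathcal{W}}
\def\de{\delta}
\def\ep{\epsilon}
\def\Om{\Omega}
\def\tOm{\widetilde{\Omega}}
\def\wto{\rightharpoonup}
\def\fa{\mathfrak{a}}
\def\fb{\mathfrak{b}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Optimistic and pessimistic limits of nonlocal gradient-based\\ optimal control problems with non-convex energies}
\author{Claude}
\date{Autonomous unpublished manuscript}
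\maketitle

\noindent\textbf{Abstract:}
We study control problems whose states are global minimizers of an energy depending on a nonlocal gradient of order $s$ and horizon $\de$. Cueto and Siktar proved convergence to the local problem for a strictly convex energy and left the non-convex case open. For a quadratic gradient term plus an arbitrary non-convex potential with Lipschitz derivative, we identify both local limits and show that they can differ. As $\de\to0^+$, with $s$ free to vary, optimal values, controls and states converge to those of the local problem. As $s\to1^-$ with a small fixed horizon, the optimal values converge to that of the pessimistic local problem, in which each control is assigned its worst minimizer. This holds for unconstrained controls and for all but countably many sizes of a box constraint. For general quasiconvex energies of $p$-growth all limits lie between these two values, which agree for all but countably many members of an explicit family of perturbations.

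\section{Introduction}

This paper concerns the local limits of the optimal control problems
\begin{equation}\label{eq:intro}
\begin{cases}
\min\{\F(u,g)\mid (u,g)\in H^{s,p,\de}_0(\Om_{-\de};\R^n)\times Z_{\rm ad}\},\\[2pt]
\displaystyle u\in\argmin_v\int_\Om W(x,v,D^s_\de v)\,dx-\langle g,v\rangle,
\end{cases}
\end{equation}
when the energy in the constraint is not convex. Here $g$ is the control, $u$ is the state, and $D^s_\de$ is the finite-horizon fractional gradient of Bellido, Cueto and Mora-Corral \cite{BCM}, which is motivated by peridynamics. It approaches the classical gradient both as $s\to1^-$ and as $\de\to0^+$. The corresponding $\Gamma$-convergence results for quasiconvex energies are due to Cueto, Kreisbeck and Sch\"onberger \cite{CKS1,CKS2}.

Following the linear theory of \cite{MSS}, Cueto and Siktar \cite[Section 4]{CS} proved that solutions of \eqref{eq:intro} converge in either limit to the solution of the local control problem, provided that the energy is a strictly convex $p$-Dirichlet energy and the cost is convex. Without convexity they showed that limits of optimal pairs are admissible, and left their optimality open. The difficulty is that a minimizer of the local energy need not be a limit of minimizers of the nonlocal ones. Siktar \cite{S} later obtained convergence after replacing minimizers by $\ep$-minimizers. We keep the exact constraint.

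Let $M(g)$ be the set of minimizers of the local energy with load $g$. There are two natural local values,
\[
J^-=\inf_{g\in Z_{\rm ad}}\ \min_{u\in M(g)}\F(u,g),\qquad
J^+=\inf_{g\in Z_{\rm ad}}\ \max_{u\in M(g)}\F(u,g).
\]
In bilevel optimization they are called \textbf{optimistic} and \textbf{pessimistic} \cite{Dempe}. The first is the value of the local problem of \cite{CS}. Our main results, Theorems \ref{thm:S} and \ref{thm:D}, concern the densities
\begin{equation}\label{eq:semi}
W(x,u,A)=\tfrac12\A(x)A:A+V(x,u),
\end{equation}
where $\A$ is Lipschitz, $\nabla_uV$ is Lipschitz in $u$, and no convexity is required of $V$. This class includes multi-well potentials of quadratic growth, the sine-Gordon energy and Euler's elastica. The sets $M(g)$ may be infinite and the minimizers may be degenerate. Writing $J_{s,\de}$ for the value of \eqref{eq:intro}, with the kernel normalizations of \cite{CS}, we prove on $C^2$ domains that
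\[
\lim_{\de\to0^+}J_{s,\de}=J^-\quad\text{uniformly in }s,
\qquad
\lim_{s\to1^-}J_{s,\de}=J^+\quad\text{for small fixed }\de.
\]
Both statements hold for unconstrained controls and for all but countably many sizes of a box constraint. In the first limit, optimal controls, states and nonlocal gradients also converge strongly along subsequences. Thus, for $p=2$, the vanishing-horizon theorem of \cite{CS} extends to non-convex energies, non-convex costs and simultaneous limits in $s$ and $\de$. The theorem for $s\to1^-$ extends with a different limit problem, and $J^-<J^+$ does occur (Example \ref{ex:gap}). In the vanishing-horizon result, the exceptional boxes cannot be removed, and Lipschitz continuity of $\nabla_uV$ cannot be weakened to H\"older continuity of every order below one (Examples \ref{ex:box} and \ref{ex:holder}).

For general quasiconvex densities and all $p\in(1,\infty)$ we prove less. All limit values lie in $[J^-,J^+]$ (Theorem \ref{thm:bounds}), which recovers the convergence theorems of \cite{CS} in the strictly convex case. Moreover, $J^-=J^+$ for all but countably many densities on an explicit segment starting at any given one (Theorem \ref{thm:generic}).

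The two limits differ because of a sign. For $s$ near $1$ the nonlocal quadratic form is softer than the local one, by an amount of order $1-s$. For small $\de$ the boundary condition makes it stiffer, by an amount of order $\de$ that is concentrated near $\partial\Om$. Unique continuation shows that this boundary effect distinguishes any two minimizers. In both cases, a vanishing correction of the control forces all minimizers of the stiffer model to lie near any prescribed minimizer of the softer one.

The same reachability obstacle appears for penalized contact problems in the work of Schiela and St\"ocklein \cite{SS}, who either assume reachability or add a fraction of the cost to the energy. Royset \cite{Roy} stabilizes bilevel problems by relaxing them. Theorems \ref{thm:S} and \ref{thm:D} alter neither the energy nor the constraint. We use the translation between nonlocal and classical gradients from \cite{BCM,CKS1}. The use of unique continuation to gain strictly from shrinking a domain is classical; see \cite{Smale}.

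Section \ref{sec:prelim} sets up the notation and proves estimates that are uniform in both parameters. Section \ref{sec:control} states the control problems. Section \ref{sec:asym} treats general energies, then $s\to1^-$, then $\de\to0^+$. Section \ref{sec:future} lists what remains open.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Basic definitions}

Let $1<p<\infty$, let $\Om\subset\R^n$ be open and bounded, and set $\Om_{-t}=\{x\in\Om:\dist(x,\partial\Om)>t\}$ and $\Sigma_t=\Om\setminus\Om_{-t}$. States and controls take values in $\R^n$ and are extended by zero. We write $\|\cdot\|_p$ for the $L^p$ norm, $\langle\cdot,\cdot\rangle$ for the $L^{p'}$--$L^p$ pairing, $H^{\sigma,p}$ for the Bessel potential space on $\R^n$, and $\omega_n$ for the volume of the unit ball. The Fourier transform is $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$.

\begin{assumption}[Kernel]\label{as:kernel}
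The function $\bar w\in C^\infty([0,\infty))$ is non-increasing, equals $1$ on $[0,b_0]$ and vanishes on $[b_1,\infty)$, where $0<b_0<b_1<1$.
\end{assumption}

This is the assumption of \cite{CS}, rescaled to unit horizon. For $s\in(0,1)$, $\de>0$ and a normalizing constant $\kappa>0$, define for smooth $u$
\[
D^s_\de u(x)=\int\frac{u(x)-u(y)}{|x-y|}\otimes\frac{x-y}{|x-y|}\,\rho(x-y)\,dy,
\qquad \rho(x)=\kappa\,\frac{\bar w(|x|/\de)}{|x|^{n-1+s}}.
\]
We consider sequences $(s_j,\de_j)$ in one of two regimes, each with a small parameter $\ep_j$ and a limit domain $\tOm$.
\begin{itemize}
\item[\textbf{(S)}] $\de_j=\de$ is fixed, $\ep_j:=1-s_j\to0$, $\tOm:=\Om_{-\de}$, and
$\kappa=c_{n,s}=\dfrac{(n-1+s)\,\Gamma(\frac{n-1+s}2)}{\pi^{n/2}\,2^{1-s}\,\Gamma(\frac{1-s}2)}$.
\item[\textbf{(D)}] $\ep_j:=\de_j\to0$, the orders $s_j\in(0,1)$ are arbitrary, $\tOm:=\Om$, and $\kappa$ is chosen so that $\int\rho=n$.
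\end{itemize}
We assume that $\tOm$ is nonempty and Lipschitz. We fix $\sigma\in[0,1)$ with $\sigma\le s_j$ for all $j$; the choice $\sigma=0$ is always allowed. Statements involving $j$ are meant for large $j$, and constants $c,C>0$ do not depend on $j$.

By \cite{BCM,CKS1}, $D^s_\de u=Q*\nabla u=\nabla(Q*u)$, where $Q=m\de^{-n}K_s(\cdot/\de)$ and
\[
K_s(x)=\frac1{\omega_nN_s}\int_{|x|}^\infty\frac{\bar w(t)}{t^{n+s}}\,dt,\qquad
N_s=\int_0^1\frac{\bar w(t)}{t^s}\,dt,\qquad m=\frac1n\int\rho=\kappa\omega_n\de^{1-s}N_s.
\]
The function $K_s$ is a radial probability density supported in $\{|x|\le b_1\}$, and
\begin{equation}\label{eq:moment}
b_0^{1-s}\le(1-s)N_s\le1,\qquad \int|x|K_s\,dx\le N_s^{-1}\le b_0^{s-1}(1-s).
\end{equation}
We write $D_j,Q_j,m_j$ for these objects at $(s_j,\de_j)$. In (D) we have $m_j=1$. In (S),
\begin{equation}\label{eq:mass}
m_j=\vartheta(\ep_j)\,\de^{\ep_j}\,\ep_jN_{s_j},\qquad
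\vartheta(\ep)=\frac{\Gamma(1+\frac{n-\ep}2)}{2^\ep\,\Gamma(1+\frac\ep2)\,\Gamma(1+\frac n2)}.
\end{equation}
Hence $|m_j-1|\le C\ep_j$ in both regimes. The state space is
\[
X_j=\{u\in L^p(\R^n):u=0\text{ a.e. outside }\Om_{-\de_j},\ Q_j*u\in W^{1,p}(\R^n)\},\qquad D_ju=\nabla(Q_j*u).
\]
By mollification, this is the space $H^{s_j,p,\de_j}_0(\Om_{-\de_j};\R^n)$ of \cite{CS}. Since $b_1<1$, every $u\in X_j$ satisfies
\begin{equation}\label{eq:collar}
Q_j*u\in W^{1,p}_0(\Om),\qquad Q_j*u=0\ \text{ on }\Sigma_{(1-b_1)\de_j}.
\end{equation}

\subsection{Functional analytic framework}

Estimates of the following type appear in \cite{BCM,BMS,CKS1}. We include a proof because we need the factor $1-s$.

\begin{lemma}[Symbol estimates]\label{lem:symbol}
Let $k_s=\widehat{K_s}$ and $s\ge\sigma$. With constants independent of $s$, we have $c(1+|\xi|)^{s-1}\le k_s(\xi)\le C(1+|\xi|)^{s-1}$ and, for every multi-index $\alpha$,
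\begin{equation}\label{eq:symbol}
|\partial^\alpha(1/k_s-1)(\xi)|\le C_\alpha(1-s)|\xi|^{1-\sigma-|\alpha|}.
\end{equation}
\end{lemma}

\begin{proof}
Applying the two formulas for $D^s_1$ to $\sin(\xi\cdot x)$ gives
\[
|\xi|k_s(\xi)=\frac1{\omega_nN_s}\int_{\mathbb S^{n-1}}|\theta_1|\,I(|\xi||\theta_1|)\,d\theta,\qquad
I(\lambda)=\int_0^\infty f(t)\sin(\lambda t)\,dt,
\]
where $f(t)=\bar w(t)t^{-1-s}$. Since $f$ is non-increasing, each period of the sine contributes a non-negative amount to $I$. On the first period we use $f(t+\pi/\lambda)\le f(2t)\le f(t)/2$ for $t\le\pi/\lambda$. With $t_0=b_0/(1+|\xi|)$ and $0<\lambda\le|\xi|$, this gives
\[
I(\lambda)\ge\frac12\int_0^{t_0}t^{-1-s}\sin(\lambda t)\,dt\ge\frac{\lambda\,t_0^{1-s}}{\pi(1-s)}.
\]
The lower bound on $k_s$ follows from \eqref{eq:moment}.

Next, $xK_s\in W^{1,1}$, and an integration by parts gives
\[
x\cdot\nabla K_s+(n+s-1)K_s=\frac1{\omega_nN_s}\int_{|x|}^\infty\bar w'(t)t^{1-n-s}dt=:-(1-s)h_s.
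\]
The functions $h_s$ are constant for $|x|\le b_0$, supported in the unit ball, and bounded in every $C^l$ uniformly in $s$. So $\widehat{h_s}$ is bounded in the Schwartz class. In the variable $t=|\xi|$ the transformed identity reads
\[
tk_s'=(1-s)(\widehat{h_s}-k_s),\qquad\text{that is,}\qquad (t^{1-s}k_s)'=(1-s)t^{-s}\widehat{h_s}.
\]
The second form and $k_s\le1$ give the upper bound on $k_s$. Differentiating the first form repeatedly gives
\[
|\partial^\alpha k_s(\xi)|\le C_\alpha(1-s)(1+|\xi|)^{s-1-|\alpha|}\qquad(\alpha\ne0)
\]
for $|\xi|\ge1$. For $|\xi|\le1$ this bound follows from \eqref{eq:moment}. Together with the lower bound it yields $|\partial^\alpha(1/k_s)|\le C_\alpha(1-s)(1+|\xi|)^{1-s-|\alpha|}$, which implies \eqref{eq:symbol} for $\alpha\neq0$. The case $\alpha=0$ follows by integration along rays, because $k_s(0)=1$.
\end{proof}

\begin{proposition}[Comparison and compactness]\label{prop:compact}
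Every $u\in X_j$ satisfies $\|u\|_p\le C\|D_ju\|_p$ and
\begin{equation}\label{eq:compare}
\|u-Q_j*u\|_p\le C\ep_j\|D_ju\|_p,\qquad \|u-Q_j*u\|_{H^{\sigma,p}}\le C\ep_j^{1-\sigma}\|D_ju\|_p.
\end{equation}
Each $X_j$ embeds compactly in $L^p$. If $u_j\in X_j$ and $\|D_ju_j\|_p$ is bounded, then along a subsequence $u_j\to u$ in $H^{\sigma,p}$ and $Q_j*u_j\wto u$ in $W^{1,p}$, for some $u\in W^{1,p}_0(\tOm)$.
\end{proposition}

\begin{proof}
Let $v=Q_j*u$. The function $(-\Delta)^{\sigma/2}(m_ju-v)$ is obtained from $\nabla v=D_ju$ by the multiplier
\[
-i\xi|\xi|^{\sigma-2}\big(1/k_{s_j}(\de_j\xi)-1\big).
\]
By \eqref{eq:symbol} and Mikhlin's theorem, its norm on $L^p$ is at most $C(1-s_j)\de_j^{1-\sigma}\le C\ep_j^{1-\sigma}$. The same holds with $0$ in place of $\sigma$. Since $|m_j-1|\le C\ep_j$ and $\|v\|_{W^{1,p}}\le C\|\nabla v\|_p$, the three inequalities follow. For fixed $j$ we may take $\sigma=s_j>0$, which gives the compact embedding. The last assertion follows from \eqref{eq:compare} and the compact embedding of $W^{1,p}_0(\Om)$ in $H^{\sigma,p}$. The limit vanishes outside the Lipschitz set $\tOm$, so it belongs to $W^{1,p}_0(\tOm)$.
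\end{proof}

\subsection{Energies}

The next assumption is in force throughout.

\begin{assumption}[Quasiconvex energy]\label{as:W}
The density $W:\Om\times\R^n\times\R^{n\times n}\to\R$ is Carath\'eodory, quasiconvex in its last argument, and satisfies
\[
c|A|^p-C(1+|u|)\le W(x,u,A)\le C(1+|u|^p+|A|^p).
\]
\end{assumption}

For $g\in L^{p'}(\Om)$ we define, on $X_j$ and on $W^{1,p}_0(\tOm)$ respectively,
\[
\W^j_g(u)=\int_\Om W(x,u,D_ju)\,dx-\langle g,u\rangle,\qquad
\W_g(u)=\int_\Om W(x,u,\nabla u)\,dx-\langle g,u\rangle.
\]
The integral over $\Om\setminus\tOm$ contributes only a constant to $\W_g$. The sets of global minimizers are $M_j(g)$ and $M(g)$. They are nonempty by the direct method, Proposition \ref{prop:compact} and the following standard fact.

\begin{lemma}\label{lem:lsc}
If $u_j\to u$ in $L^p(\Om)$ and $v_j\wto v$ in $W^{1,p}_0(\Om)$, then
\[
\int_\Om W(x,u,\nabla v)\,dx\le\liminf_j\int_\Om W(x,u_j,\nabla v_j)\,dx.
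\]
If $W$ is strictly convex in $A$ and the integrals on the right converge to the one on the left, then $\nabla v_j\to\nabla v$ in $L^p$.
\end{lemma}

\begin{proof}
Pass to a subsequence that attains the lower limit and for which $\nabla v_j$ generates a Young measure $\nu$. The negative parts of the integrands are equi-integrable, so the lower limit is at least $\iint W(x,u(x),A)\,d\nu_x(A)\,dx$. Jensen's inequality for gradient Young measures gives the first claim; see \cite[Chapters 4 and 5]{Rin}. Under strict convexity, equality forces $\nu_x$ to be a Dirac mass, so $\nabla v_j\to\nabla v$ in measure. Fatou's lemma for $W-c|A|^p+C(1+|u|)\ge0$ then gives $\limsup\|\nabla v_j\|_p\le\|\nabla v\|_p$, and strong convergence follows.
\end{proof}

\section{Optimal control}\label{sec:control}

\subsection{Assumptions on the cost functional}

Fix $\fa,\fb\in L^\infty(\Om;\R^n)$ with $\fa_i\le\fb_i$. For $r\in[0,\infty]$ let
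\[
Z_r=\{g\in L^{p'}(\Om):\fa_i-r\le g_i\le\fb_i+r\ \text{ a.e., } i=1,\dots,n\}.
\]
For finite $r$ these are the box constraints of \cite{CS}, and $Z_\infty=L^{p'}(\Om)$.

\begin{assumption}[Cost]\label{as:cost}
The cost is $\F(u,g)=\int_\Om F(x,u)\,dx+\int_\Om\Lambda|g|^{p'}dx$. Here $\Lambda\in L^\infty(\Om)$ has a positive lower bound, $F$ is Carath\'eodory, and $|F(x,u)|\le\ell(x)+C|u|^q$ with $\ell\in L^1(\Om)$, $p\le q<\infty$ and $\frac1q\ge\frac1p-\frac\sigma n$. When $r=\infty$ we also require $F\ge-\ell$.
\end{assumption}

This assumption is also in force throughout. It does not require $F$ to be convex. Since $H^{\sigma,p}\subset L^q$, the first term of $\F$ is continuous on $H^{\sigma,p}$.

\subsection{Optimal control with non-convex energy}

\begin{problem}[Nonlocal problem]
Find $J_j(r)=\inf\{\F(u,g):g\in Z_r,\ u\in M_j(g)\}$.
\end{problem}

\begin{problem}[Local problem]\label{pb:opt}
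Find $J^-(r)=\inf\{\F(u,g):g\in Z_r,\ u\in M(g)\}$.
\end{problem}

\begin{problem}[Pessimistic local problem]
Find $J^+(r)=\inf_{g\in Z_r}\sup_{u\in M(g)}\F(u,g)$.
\end{problem}

We call $(u_j,g_j)$ \textbf{asymptotically optimal} if $g_j\in Z_r$, $u_j\in M_j(g_j)$ and $\F(u_j,g_j)-J_j(r)\to0$. Every sequence of optimal pairs has this property.

\begin{lemma}[Compactness of states]\label{lem:states}
Let $g_j\wto g$ in $L^{p'}(\Om)$ and $u_j\in M_j(g_j)$. Then $\|D_ju_j\|_p$ is bounded, and along a subsequence $u_j\to u\in M(g)$ in $H^{\sigma,p}$ and $D_ju_j\wto\nabla u$ in $L^p$. The last convergence is strong if $W$ is strictly convex in $A$. The same holds with $M$ and $\nabla$ in place of $M_j$ and $D_j$.
\end{lemma}

\begin{proof}
Comparison with $0$ gives $\|D_ju_j\|_p^p\le C(1+\|u_j\|_p)\le C(1+\|D_ju_j\|_p)$, so Proposition \ref{prop:compact} provides a limit $u$. For $\varphi\in C_c^\infty(\tOm)$ we have $\varphi\in X_j$ and $D_j\varphi=Q_j*\nabla\varphi\to\nabla\varphi$ uniformly. By Lemma \ref{lem:lsc},
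\[
\W_g(u)\le\liminf_j\W^j_{g_j}(u_j)\le\limsup_j\W^j_{g_j}(u_j)\le\lim_j\W^j_{g_j}(\varphi)=\W_g(\varphi).
\]
By density, $u\in M(g)$ and the energies converge. The second part of Lemma \ref{lem:lsc} gives the strong convergence. The local case is identical.
\end{proof}

In particular, $M(g)$ is compact in $H^{\sigma,p}$, the supremum in $J^+$ is attained, and Problem \ref{pb:opt} has a solution. All three values are finite and non-increasing in $r$.

\subsection{The semilinear state equation}

\begin{assumption}[Semilinear energy]\label{as:semi}
We have $p=2$, the set $\tOm$ is of class $C^2$, and $W$ is given by \eqref{eq:semi}, where:
\begin{enumerate}
\item $\A:\R^n\to\R^{n\times n}$ is bounded and symmetric, $\A\ge\mu I$ with $\mu>0$, and $\A$ has Lipschitz constant $L_\A$ in the operator norm;
\item $V$ is Carath\'eodory, bounded below and differentiable in $u$, the functions $V(\cdot,0)$ and $\nabla_uV(\cdot,0)$ are bounded, and $\nabla_uV$ is Lipschitz in $u$, uniformly in $x$.
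\end{enumerate}
\end{assumption}

This implies Assumption \ref{as:W}. We write $V'(u)=\nabla_uV(\cdot,u(\cdot))$ and
\[
a(u,v)=\int\A\nabla u:\nabla v\,dx,\qquad a_j(u,v)=a(Q_j*u,Q_j*v).
\]
For $f\in L^2(\Om)$, let $Gf\in H^1_0(\tOm)$ solve $a(Gf,\cdot)=\langle f,\cdot\rangle$ on $H^1_0(\tOm)$, and let $G_jf\in X_j$ solve $a_j(G_jf,\cdot)=\langle f,\cdot\rangle$ on $X_j$. Both operators are self-adjoint on $L^2(\Om)$, and
\begin{equation}\label{eq:dual}
\langle G_jf,f\rangle=\max_{z\in X_j}\big(2\langle f,z\rangle-a_j(z,z)\big),
\end{equation}
with the analogous formula for $G$. Proposition \ref{prop:compact} gives $\|D_jG_jf\|_2\le C\|f\|_2$. The function $y=Gf$ satisfies $\A\Delta y=-f-\sum_k(\partial_k\A)\partial_ky$ in $\tOm$, so regularity for the Laplacian gives $\|Gf\|_{H^2(\tOm)}\le C\|f\|_2$. For $z\in H^1(\R^n)$, Jensen's inequality and \eqref{eq:moment} give
\begin{equation}\label{eq:jensen}
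\begin{aligned}
a_j(z,z)&\le m_j\iint Q_j(x-y)\,\A(x)\nabla z(y):\nabla z(y)\,dx\,dy\\
&\le m_j^2\Big(1+\frac{L_\A\de_j}{\mu}\,b_0^{s_j-1}(1-s_j)\Big)a(z,z).
\end{aligned}
\end{equation}
Finally, for $u,\phi\in L^2(\Om)$ put
\[
R_u(\phi)=\int_\Om\big(V(x,u+\phi)-V(x,u)-V'(u)\cdot\phi\big)\,dx.
\]
Since $V'$ is Lipschitz,
\begin{equation}\label{eq:taylor}
\big|R_u(\phi+e)-R_u(\phi)-\langle V'(u+\phi)-V'(u),e\rangle\big|\le C\|e\|_2^2.
\end{equation}

\begin{lemma}[Expansion of the energy]\label{lem:expand}
Let Assumption \ref{as:semi} hold.
\begin{itemize}
\item[a)] Let $u,g,h\in L^2(\Om)$, $y=G(g+h-V'(u))$ and $e=y-u$. For all $\phi\in H^1_0(\tOm)$,
\[
\W_{g+h}(y+\phi)-\W_{g+h}(y)=\tfrac12a(\phi,\phi)+R_u(\phi+e)-R_u(e).
\]
\item[b)] If $u\in M(g)$, then $u=G(g-V'(u))$ and $\frac12a(\phi,\phi)+R_u(\phi)\ge0$ for all $\phi\in H^1_0(\tOm)$.
\item[c)] If $(u_j)$ and $(\phi_j)$ are precompact in $L^2$ and $e_j/\ep_j\wto0$ in $L^2$, then $R_{u_j}(\phi_j+e_j)=R_{u_j}(\phi_j)+o(\ep_j)$ and $R_{u_j}(e_j)=o(\ep_j)$.
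\end{itemize}
Parts a) and b) also hold for $\W^j$, $G_j$, $a_j$, $M_j$ and $\phi\in X_j$.
\end{lemma}

\begin{proof}
For a), expand the quadratic term and use $a(y,\phi)=\langle g+h-V'(u),\phi\rangle$. Part b) is the Euler--Lagrange equation together with a) for $h=0$. Part c) follows from \eqref{eq:taylor}, because $\|e_j\|_2=O(\ep_j)$ and $V'(u_j+\phi_j)-V'(u_j)$ is precompact in $L^2$.
\end{proof}

\section{Asymptotic analysis}\label{sec:asym}

\subsection{General quasiconvex energies}

This subsection applies to both regimes and does not use Assumption \ref{as:semi}.

\begin{theorem}[Bounds on the limit]\label{thm:bounds}
For every $r\in[0,\infty]$,
\[
J^-(r)\le\liminf_jJ_j(r)\le\limsup_jJ_j(r)\le J^+(r).
\]
If $J_j(r)\to J^-(r)$, then every asymptotically optimal sequence $(u_j,g_j)$ has a subsequence such that, for some solution $(\overline u,\overline g)$ of Problem \ref{pb:opt},
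\begin{itemize}
\item[a)] $u_j\to\overline u$ strongly in $H^{\sigma,p}$;
\item[b)] $g_j\to\overline g$ strongly in $L^{p'}$;
\item[c)] $D_ju_j\to\nabla\overline u$ weakly in $L^p$, and strongly if $W$ is strictly convex in $A$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $g\in Z_r$ and choose $z_j\in M_j(g)$. Lemma \ref{lem:states} gives $\limsup\F(z_j,g)\le\max_{M(g)}\F(\cdot,g)$, which proves the upper bound.

Now let $(u_j,g_j)$ be asymptotically optimal. The controls are bounded in $L^{p'}$; for $r=\infty$ this follows from the upper bound and $F\ge-\ell$. Pass to a subsequence attaining $\liminf J_j(r)$ along which $g_j\wto\overline g\in Z_r$ and $u_j\to\overline u\in M(\overline g)$ as in Lemma \ref{lem:states}. Then $J^-(r)\le\F(\overline u,\overline g)\le\liminf J_j(r)$. If equality holds, $(\overline u,\overline g)$ is optimal and $\int\Lambda|g_j|^{p'}\to\int\Lambda|\overline g|^{p'}$. Uniform convexity of $L^{p'}(\Lambda\,dx)$ gives b).
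\end{proof}

If the local energy is strictly convex, then $J^-=J^+$. If Problem \ref{pb:opt} also has only one solution, the whole sequence converges. This is the situation of \cite{CS}.

We next show that every quasiconvex density is close to one with $J^-=J^+$. The proof combines selection by an added term, as in \cite{SS}, with monotonicity in a parameter, in the spirit of \cite{Struwe}.

\begin{theorem}[Generic localization]\label{thm:generic}
Let $r<\infty$ and $\fa_i-r<\fb_i+r$ a.e. For $t\in[0,1)$ let $W_t=(1-t)W+t\psi$, where
\[
\psi(x,u)=\sum_{i=1}^n\Big[\frac{\fa_i+\fb_i}2\,u_i+\Big(\frac{\fb_i-\fa_i}2+r\Big)\sqrt{1+u_i^2}\,\Big].
\]
There is a countable set $N\subset[0,1)$, independent of the cost, such that $J^-(r)=J^+(r)$ for the density $W_t$ whenever $t\notin N$. For such $t$ we have $J_j(r)\to J^-(r)$, and a)--c) of Theorem \ref{thm:bounds} hold.
\end{theorem}

\begin{proof}
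Each $W_t$ satisfies Assumption \ref{as:W}. Let $\W_{t,g}$ be its local energy and $\mathcal K_t$ its set of admissible local pairs. Let $\mathcal U_t\subset\mathcal K_t$ consist of the pairs $(u,g)$ in which $u$ is the only minimizer of $\W_{t,g}$.

Take $t<t'$ and $(u,g)\in\mathcal K_t$. Set $\theta=(t'-t)/(1-t)$ and $g'=(1-\theta)g+\theta\nabla_u\psi(\cdot,u)$. Then $g'\in Z_r$ and
\[
\W_{t',g'}(v)=(1-\theta)\W_{t,g}(v)+\theta\int_\Om\big(\psi(x,v)-\nabla_u\psi(x,u)\cdot v\big)\,dx.
\]
Both terms are minimal at $v=u$, and the second only there. Hence $(u,g')\in\mathcal U_{t'}$. Let $d$ be the diameter of $Z_r$ in $L^{p'}$. Since $\theta\le\log\frac{1-t}{1-t'}$, every $z\in L^p\times L^{p'}$ satisfies
\begin{equation}\label{eq:mono}
\dist(z,\mathcal K_{t'})\le\dist(z,\mathcal U_{t'})\le\dist(z,\mathcal K_t)+d\log\frac{1-t}{1-t'}.
\end{equation}
So $t\mapsto\dist(z,\mathcal K_t)+d\log(1-t)$ is non-increasing. Let $N$ consist of $0$ and the discontinuity points of these functions, for $z$ in a countable dense set. If $t'\notin N$, letting $t\uparrow t'$ in \eqref{eq:mono} shows that $\mathcal U_{t'}$ is dense in $\mathcal K_{t'}$. By Lemma \ref{lem:states}, the approximating states also converge in $H^{\sigma,p}$. Therefore $J^+(r)\le\inf_{\mathcal U_{t'}}\F=J^-(r)$.
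\end{proof}

From now on the energy is fixed and is not perturbed.

\subsection{Convergence results as $s\to1^-$}

In this subsection we work in regime (S), under Assumption \ref{as:semi} and the condition
\begin{equation}\label{eq:small}
\de\le1,\qquad 2L_\A\de\le\mu.
\end{equation}

\subsubsection{Comparison of the energies}

For the fractional Laplacian, quantitative results as $s\to1^-$ can be found in \cite{BdT,JSW}. We need an operator bound together with a sign.

\begin{lemma}\label{lem:greenS}
We have $H^1_0(\tOm)\subset X_j$ and $a_j(\phi,\phi)\le(1-\ep_j/4)\,a(\phi,\phi)$ for all $\phi\in H^1_0(\tOm)$. Moreover, $\|G_j-G\|_{L^2\to L^2}\le C\ep_j$.
\end{lemma}

\begin{proof}
The inclusion is immediate. Let $\Psi=\Gamma'/\Gamma$. In \eqref{eq:mass} we have $\vartheta(0)=1$ and
\[
\vartheta'(0)=-\log2-\tfrac12\Psi(1)-\tfrac12\Psi(1+\tfrac n2)<-\tfrac25,
\]
because $\Psi(1)>-0.58$ and $\Psi(1+\frac n2)\ge\Psi(\frac32)>0$. As $\de\le1$, it follows that $m_j\le1-\frac25\ep_j$. By \eqref{eq:small}, the factor in \eqref{eq:jensen} is at most $1-\frac45\ep_j+\frac12\ep_j+o(\ep_j)$. This proves the inequality between the forms, and \eqref{eq:dual} gives $G_j\ge G$.

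For the opposite bound, let $T=\A\nabla Gf$, extended by zero. Extension by zero is bounded on $H^{1/4}(\tOm)$ \cite[Section 1.4]{Gris}, so $\|T\|_{H^{1/4}(\R^n)}\le C\|f\|_2$. Lemma \ref{lem:symbol} with $\sigma=3/4$ gives $|1/\widehat{Q_j}-1|\le C\ep_j(1+|\xi|)^{1/4}$. For $z\in C_c^\infty(\tOm)$, Plancherel's theorem therefore yields
\[
\langle f,z\rangle=\int T:D_jz\,dx+\int T:(\nabla z-D_jz)\,dx
\le\big(\langle Gf,f\rangle^{1/2}+C\ep_j\|f\|_2\big)\,a_j(z,z)^{1/2}.
\]
By Lemma \ref{lem:symbol}, $X_j$ consists of the functions in $H^{s_j}(\R^n)$ that vanish outside $\tOm$, with an equivalent norm. The set $C_c^\infty(\tOm)$ is dense in this space \cite[Section 1.4]{Gris}. We may thus take $z=G_jf$, and obtain
\[
0\le\langle(G_j-G)f,f\rangle\le C\ep_j\|f\|_2^2.
\]
The operator bound follows by self-adjointness.
\end{proof}

\subsubsection{Convergence of the optimal values}

\begin{proposition}[From nonlocal to local minimizers]\label{prop:S}
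Let $(g_j)$ be bounded in $L^2(\Om)$ and let $u_j\in M_j(g_j)$. Along a subsequence there are $h_j\to0$ in $L^\infty(\Om)$ such that
\[
\sup\{\|z-u_j\|_2:z\in M(g_j+h_j)\}\to0.
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:states}, $(u_j)$ is precompact in $L^2$. The functions $f_j=g_j-V'(u_j)$ are bounded in $L^2$, and $u_j=G_jf_j$. By Lemma \ref{lem:greenS}, along a subsequence,
\[
\ep_j^{-1}(G-G_j)f_j\wto\zeta\quad\text{in }L^2(\tOm).
\]
Since $G$ is self-adjoint and injective on $L^2(\tOm)$, there are $\beta_k\in L^\infty(\tOm)$ with $G\beta_k\to-\zeta$ in $L^2$. Let $k(j)\to\infty$ so slowly that $h_j:=\ep_j\beta_{k(j)}\to0$ in $L^\infty$. Put $y_j=G(f_j+h_j)$ and $e_j=y_j-u_j$. Then $e_j/\ep_j\wto0$.

Choose any $z_j\in M(g_j+h_j)$ and write $z_j=y_j+\phi_j$. The sequence $(\phi_j)$ is bounded in $H^1_0(\tOm)$. Minimality of $z_j$ and Lemma \ref{lem:expand} a), c) give
\[
\tfrac12a(\phi_j,\phi_j)+R_{u_j}(\phi_j)\le o(\ep_j).
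\]
Since $\phi_j\in X_j$, the nonlocal version of Lemma \ref{lem:expand} b) gives
\[
\tfrac12a_j(\phi_j,\phi_j)+R_{u_j}(\phi_j)\ge0.
\]
Subtracting and using Lemma \ref{lem:greenS}, we find $\frac{\ep_j}8a(\phi_j,\phi_j)\le o(\ep_j)$. Hence $z_j-u_j=\phi_j+e_j\to0$ in $L^2$. The $z_j$ were arbitrary, so the claim follows.
\end{proof}

\begin{theorem}[Pessimistic limit as $s\to1^-$]\label{thm:S}
In regime (S), let Assumption \ref{as:semi} and \eqref{eq:small} hold. Then $J_j(\infty)\to J^+(\infty)$, and for every $r<\infty$,
\[
\lim_{r'\downarrow r}J^+(r')\le\liminf_jJ_j(r)\le\limsup_jJ_j(r)\le J^+(r).
\]
In particular, $J_j(r)\to J^+(r)$ for all but countably many $r$.
\end{theorem}

\begin{proof}
The upper bound is in Theorem \ref{thm:bounds}. Take asymptotically optimal pairs $(u_j,g_j)$ along a subsequence attaining $\liminf J_j(r)$. The controls are bounded in $L^2$. Let $h_j$ be given by Proposition \ref{prop:S}, and let $z_j$ maximize $\F(\cdot,g_j+h_j)$ on $M(g_j+h_j)$. By Lemma \ref{lem:states}, $u_j$ and $z_j$ converge in $H^{\sigma,2}$ along a further subsequence, and by Proposition \ref{prop:S} their limits agree.

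Fix $r'>r$, or $r'=\infty$ if $r=\infty$. Then $g_j+h_j\in Z_{r'}$ for large $j$, and
\[
J^+(r')\le\F(z_j,g_j+h_j)=\F(u_j,g_j)+o(1).
\]
This proves the lower bound. The last assertion holds because $J^+$ is monotone.
\end{proof}

\begin{example}[The two limits differ]\label{ex:gap}
Let $n=1$, $\tOm=(0,\pi)$, $\A=1$, $\fa=-1$, $\fb=1$, and
\[
V(u)=-\tfrac12u^2+(|u|-1)_+^2,\qquad \F(u,g)=\|u\|_2^2+\|g\|_2^2.
\]
By the Poincar\'e inequality, $M(0)=\{t\sin x:|t|\le1\}$. So $J^-(r)=0$ for every $r$.

Every set $M(g)$ contains a function with $\|u\|_\infty\ge1$. Indeed, suppose $u\in M(g)$ and $\|u\|_\infty<1$. The function $t\mapsto\W_g(u+t\sin x)$ is affine on the interval where $\|u+t\sin x\|_\infty\le1$. It has an interior minimum, so it is constant, and the endpoints give minimizers of supremum norm $1$.

Now let $u\in M(g)$ with $\|u\|_\infty\ge1$. The Green function is at most $\pi/4$ and $|V'(u)|\le|u|$, so
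\[
1\le\tfrac\pi4\|g-V'(u)\|_{L^1(0,\pi)}\le\tfrac14\pi^{3/2}\sqrt{2\F(u,g)}.
\]
Hence $J^+(r)\ge8/\pi^3$. For every $r$, Theorem \ref{thm:S} gives $\liminf J_j(r)\ge8/\pi^3$ as $s\to1^-$. On the same limit domain, Theorem \ref{thm:D} below gives $J_j(r)\to0$ as $\de\to0^+$.
\end{example}

\subsection{Convergence results as $\de\to0^+$}

We now work in regime (D), under Assumption \ref{as:semi}. Normal coordinates near the $C^2$ boundary give the following standard facts, for small $t$:
\begin{gather}
\frac1t\int_{\Sigma_t}|y|^2\le C\|y\|_{H^1(\Om)}^2,\qquad
\lim_{t\to0}\frac1t\int_{\Sigma_t}|y|^2=\int_{\partial\Om}|y|^2\qquad(y\in H^1(\Om)),\label{eq:trace}\\
\int_{\Sigma_t}|y|^2\le Ct^2\int_{\Sigma_t}|\nabla y|^2\qquad(y\in H^1_0(\Om)).\label{eq:strip}
\end{gather}

\subsubsection{Comparison of the energies}

\begin{lemma}\label{lem:greenD}
The following statements hold.
\begin{itemize}
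\item[a)] $\|G_j-G\|_{L^2\to L^2}\le C\de_j$.
\item[b)] $\|Q_j*y-y\|_2=o(\de_j)$ for each $y\in H^1(\R^n)$.
\item[c)] If $z_j\in X_j$ and $\|D_jz_j\|_2$ is bounded, then $(z_j-Q_j*z_j)/\de_j\wto0$ in $L^2$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Let $z=G_jf$ and $v=Q_j*z\in H^1_0(\Om)$. By \eqref{eq:dual} and \eqref{eq:compare},
\[
\langle G_jf,f\rangle=2\langle f,v\rangle-a(v,v)+2\langle f,z-v\rangle\le\langle Gf,f\rangle+C\de_j\|f\|_2^2.
\]
Conversely, let $y=Gf$. Take a cutoff $0\le\chi\le1$ that vanishes on $\Sigma_{\de_j}$, equals $1$ on $\Om_{-2\de_j}$, and satisfies $|\nabla\chi|\le1/\de_j$. Then $\chi y\in X_j$. From \eqref{eq:strip}, and \eqref{eq:trace} applied to $\nabla y$, we get
\[
\|\chi y-y\|_2\le C\de_j\|f\|_2,\qquad a(\chi y,\chi y)\le a(y,y)+C\de_j\|f\|_2^2.
\]
Testing \eqref{eq:dual} with $\chi y$ and using \eqref{eq:jensen} gives $\langle G_jf,f\rangle\ge\langle Gf,f\rangle-C\de_j\|f\|_2^2$. Self-adjointness yields a).

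b) Since $K_s$ is an even probability density supported in the unit ball, $|k_s(\xi)-1|\le\min\{|\xi|,|\xi|^2\}$. Now use Plancherel's theorem and dominated convergence.

c) The sequence is bounded in $L^2$ by \eqref{eq:compare}. For $\varphi\in C_c^\infty(\R^n)$, part b) gives $\langle z_j-Q_j*z_j,\varphi\rangle=\langle z_j,\varphi-Q_j*\varphi\rangle=o(\de_j)$.
\end{proof}

The next lemma is the central step. It says that any non-vanishing nonlocal variation of a minimizer costs at least a multiple of $\de$, however degenerate that minimizer is.

\begin{lemma}[Boundary stiffening]\label{lem:stiff}
Let $g\in L^2(\Om)$ and $u\in M(g)$. Suppose that $\phi_j\in X_j$, that $\|D_j\phi_j\|_2$ is bounded, and that
\[
\tfrac12a_j(\phi_j,\phi_j)+R_u(\phi_j)\le o(\de_j).
\]
Then $\phi_j\to0$ in $L^2$.
\end{lemma}

\begin{proof}
Let $v_j=Q_j*\phi_j$. By Proposition \ref{prop:compact} we may assume that $v_j$ and $\phi_j$ converge in $L^2$ to some $\phi\in H^1_0(\Om)$. We must show that $\phi=0$.

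\emph{Step 1: comparison with $H^2$ functions.} The functional $B(v)=\frac12a(v,v)+R_u(v)$ is non-negative on $H^1_0(\Om)$ by Lemma \ref{lem:expand} b). Lemmas \ref{lem:greenD} c) and \ref{lem:expand} c) give $R_u(\phi_j)=R_u(v_j)+o(\de_j)$. Hence $B(v_j)=o(\de_j)$. Set
\[
y_j=-G\big(V'(u+v_j)-V'(u)\big),\qquad d_j=v_j-y_j.
\]
The derivative of $B$ at $v_j$ is $a(d_j,\cdot)$. By \eqref{eq:taylor} and the Poincar\'e inequality,
\[
0\le B(v_j-td_j)\le B(v_j)-(t-Ct^2)\,a(d_j,d_j).
\]
A small fixed $t>0$ gives $\|\nabla d_j\|_2^2=o(\de_j)$. Since $G$ maps $L^2$ continuously to $H^2(\Om)$, we conclude that $y_j\to\phi$ in $H^2(\Om)$ and
\begin{equation}\label{eq:phi}
\phi=-G\big(V'(u+\phi)-V'(u)\big).
\end{equation}

\emph{Step 2: the gradient of $\phi$ vanishes on $\partial\Om$.} Let $t_j=(1-b_1)\de_j$. By \eqref{eq:collar}, $\nabla y_j=-\nabla d_j$ a.e. on $\Sigma_{t_j}$. Therefore \eqref{eq:trace} gives
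\[
\frac1{t_j}\int_{\Sigma_{t_j}}|\nabla\phi|^2\le\frac2{t_j}\|\nabla d_j\|_2^2+C\|y_j-\phi\|_{H^2(\Om)}^2\to0.
\]
So $\nabla\phi$ has zero trace, and the zero extension of $\phi$ belongs to $H^2(\R^n)$.

\emph{Step 3: unique continuation.} By \eqref{eq:phi} and the Lipschitz bounds on $\A$ and $V'$, we have $|\Delta\phi|\le C(|\phi|+|\nabla\phi|)$ a.e. in $\R^n$. Tr\`eves' inequality \cite{Tre} for the Laplacian states that
\[
\int e^{\tau|x|^2}\big(\tau^2|\varphi|^2+\tau|\nabla\varphi|^2\big)\,dx\le C_n\int e^{\tau|x|^2}|\Delta\varphi|^2\,dx
\]
for all $\tau>0$ and $\varphi\in C_c^\infty(\R^n)$. By density it applies to each component of $\phi$. Summing over the components and taking $\tau$ large gives $\phi=0$.
\end{proof}

\subsubsection{Convergence of states and controls}

\begin{proposition}[Every minimizer is reachable]\label{prop:D}
Let $g\in L^2(\Om)$, $u\in M(g)$ and $d>0$. Along a subsequence there are $h_j\to0$ in $L^\infty(\Om)$, vanishing outside $\Sigma_d$, such that
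\[
\sup\{\|z-u\|_2:z\in M_j(g+h_j)\}\to0.
\]
\end{proposition}

\begin{proof}
Let $f=g-V'(u)$, so that $u=Gf$. By Lemma \ref{lem:greenD} a), along a subsequence $(G_j-G)f/\de_j\wto\zeta$ in $L^2(\Om)$.

We claim that $\zeta$ lies in the $L^2$ closure of $G(L^\infty(\Sigma_d))$. Let $\varphi\in L^2(\Om)$ be orthogonal to this space. Then $y=G\varphi$ vanishes on $\Sigma_d$, so $y\in H^2(\R^n)\cap X_j$ for large $j$. Put $z_j=G_jf$ and $v_j=Q_j*z_j$. We have
\[
\langle Gf,\varphi\rangle=\langle f,y\rangle=a(v_j,Q_j*y),\qquad \langle v_j,\varphi\rangle=a(v_j,y).
\]
Consequently,
\[
\langle(G_j-G)f,\varphi\rangle=\langle z_j-v_j,\varphi\rangle+a(v_j,y-Q_j*y).
\]
The first term is $o(\de_j)$ by Lemma \ref{lem:greenD} c). So is the second, by part b) applied to $\nabla y$. Thus $\langle\zeta,\varphi\rangle=0$, which proves the claim.

Choose $\beta_k\in L^\infty(\Sigma_d)$ with $G\beta_k\to-\zeta$ in $L^2$. Let $k(j)\to\infty$ so slowly that $h_j:=\de_j\beta_{k(j)}\to0$ in $L^\infty$. Put $y_j=G_j(f+h_j)$ and $e_j=y_j-u$. Then
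\[
\frac{e_j}{\de_j}=\frac{(G_j-G)f}{\de_j}+G\beta_{k(j)}+\frac{(G_j-G)h_j}{\de_j}\wto0.
\]
Let $y_j+\phi_j$ be any element of $M_j(g+h_j)$. Then $\|D_j\phi_j\|_2$ is bounded, so $(\phi_j)$ is precompact in $L^2$. Minimality and Lemma \ref{lem:expand} a), c) give $\frac12a_j(\phi_j,\phi_j)+R_u(\phi_j)\le o(\de_j)$. By Lemma \ref{lem:stiff}, $\phi_j\to0$, and so $y_j+\phi_j\to u$ in $L^2$.
\end{proof}

\begin{theorem}[Convergence of minimizers as $\de\to0^+$]\label{thm:D}
In regime (D), let Assumption \ref{as:semi} hold. Suppose that one of the following is true.
\begin{itemize}
\item[(i)] $r=\infty$.
\item[(ii)] $0<r<\infty$ and $J^-$ is left-continuous at $r$. This holds for all but countably many $r$.
\item[(iii)] Some solution $(u,g)$ of Problem \ref{pb:opt} satisfies, for some $d>0$ and all $i$,
\begin{equation}\label{eq:margin}
\fa_i-r+d\le g_i\le\fb_i+r-d\quad\text{a.e. in }\Sigma_d.
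\end{equation}
\end{itemize}
Then $J_j(r)\to J^-(r)$. Moreover, every asymptotically optimal sequence $(u_j,g_j)$ has a subsequence such that
\[
u_j\to\overline u\ \text{ in }H^{\sigma,2},\qquad g_j\to\overline g\ \text{ in }L^2,\qquad D_ju_j\to\nabla\overline u\ \text{ in }L^2,
\]
where $(\overline u,\overline g)$ solves Problem \ref{pb:opt}.
\end{theorem}

\begin{proof}
Let $g\in Z_r$ satisfy \eqref{eq:margin}, and let $u\in M(g)$. Pass to a subsequence attaining $\limsup J_j(r)$ and apply Proposition \ref{prop:D}. Then $g+h_j\in Z_r$ for large $j$. Any $z_j\in M_j(g+h_j)$ converge to $u$ in $L^2$, and hence in $H^{\sigma,2}$ by Lemma \ref{lem:states}. Therefore
\begin{equation}\label{eq:upper}
\limsup_jJ_j(r)\le\F(u,g).
\end{equation}
In cases (i) and (iii), apply \eqref{eq:upper} to an optimal pair; condition \eqref{eq:margin} is void when $r=\infty$. In case (ii), apply it to a solution of Problem \ref{pb:opt} for the box $Z_{r'}$ with $r'<r$, and let $r'\uparrow r$. In all cases $\limsup J_j(r)\le J^-(r)$. Theorem \ref{thm:bounds} gives the remaining assertions.
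\end{proof}

The last two examples show that the restrictions on the box and on $V$ are needed.

\begin{example}[An exceptional box]\label{ex:box}
Take $\Om=(0,\pi)$ and the energy of Example \ref{ex:gap}. Let $\fa=-2$, $\fb=-1$ and $r=1$, so that admissible controls satisfy $-3\le g\le0$. Let $\F(u,g)=\|u-\sin x\|_2^2+\|g\|_2^2$. Then $J^-(1)=0$.

Suppose that, along a subsequence, admissible nonlocal pairs satisfy $\F(u_j,g_j)\to0$. Then $f_j=g_j-V'(u_j)\to\sin x$ in $L^2$. Hence $Gf_j\to\sin x$ in $C^1([0,\pi])$, and $Gf_j\ge0$ for large $j$. Comparing $u_j=G_jf_j$ with $0$ and using $g_j\le0$, we get
\[
\tfrac12a_j(u_j,u_j)+R_0(u_j)\le\langle g_j,u_j\rangle\le\langle g_j,(G_j-G)f_j\rangle\le C\de_j\|g_j\|_2=o(\de_j).
\]
Since $0\in M(0)$, Lemma \ref{lem:stiff} gives $u_j\to0$, a contradiction. Thus $\liminf J_j(1)>J^-(1)$.
\end{example}

\begin{example}[H\"older continuity is not enough]\label{ex:holder}
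Let $n=1$, $\Om=(-2,2)$, $\A=1$, $\fa=-1$, $\fb=1$, $s_j=\sigma>\frac12$ and $\F(u,g)=\|u\|_2^2+\|g\|_2^2$. Let $\eta(x)=e^{-1/(1-x^2)}$ for $|x|<1$ and $\eta=0$ elsewhere. Let $\Theta(z)=z^2/2$ for $|z|\le1$ and $\Theta(z)=|z|-\frac12$ otherwise. Define
\[
V(x,u)=\eta''\eta\,\Theta(u/\eta)+(|u|-1)_+^2,
\]
with the first term omitted where $\eta=0$. Assumption \ref{as:W} holds and $V$ is bounded below. For every $\gamma\in(0,1)$ the function $|\eta''|\eta^{-\gamma}$ is bounded. Hence $|\partial_uV(x,u)-\partial_uV(x,v)|\le C_\gamma|u-v|^\gamma$ whenever $|u-v|\le1$.

For $u\in H^1_0(\Om)$ put $z=\Theta'(u/\eta)$ on $(-1,1)$. Then $(\eta\Theta(u/\eta))'=zu'-\frac12z^2\eta'$, and an integration by parts gives
\[
\int_{-1}^1\Big(\tfrac12(u')^2+\eta''\eta\,\Theta(u/\eta)\Big)dx=\tfrac12\int_{-1}^1(u'-z\eta')^2dx\ge0.
\]
So $0\in M(0)$ and $J^-(r)=0$ for every $r$.

Suppose that, along a subsequence, admissible nonlocal pairs satisfy $\F(u_j,g_j)\to0$. By Lemma \ref{lem:states}, $u_j\to0$ in $H^{\sigma,2}$, hence uniformly. We have
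\[
\Theta(z+\tfrac12)+\Theta(z-\tfrac12)-2\Theta(z)\le\tfrac14,
\]
with equality for $|z|\le\frac12$. The set $\{\eta''<0\}$ is compactly contained in $(-1,1)$, so $|u_j/\eta|\le\frac12$ there for large $j$. Also $|u_j|+\eta/2<1$. Minimality of $u_j$ now gives
\[
0\le\W^j_{g_j}(u_j+\tfrac\eta2)+\W^j_{g_j}(u_j-\tfrac\eta2)-2\W^j_{g_j}(u_j)
\le\tfrac14\big(\|D_j\eta\|_2^2-\|\eta'\|_2^2\big).
\]
The right side is negative, because $0<\widehat{Q_j}(\xi)<1$ for $\xi\ne0$. This contradiction shows that $\liminf J_j(r)>J^-(r)$ for every $r\in[0,\infty]$. In particular, Theorem \ref{thm:D} does not extend to all densities satisfying Assumption \ref{as:W}.
\end{example}

\section{Conclusion and future work}\label{sec:future}

For non-convex energies, the $\Gamma$-limit of the energy does not determine the limit of the control problem. In the semilinear class, a vanishing horizon leads to the optimistic local problem, while the limit $s\to1^-$ leads to the pessimistic one. For general quasiconvex energies these two values bound every limit, and they agree outside a countable set of parameters.

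We have not identified the limit for a fixed density with $J^-<J^+$ that is not quadratic in the gradient. Example \ref{ex:holder} suggests that unique continuation will play a part in the answer. Also open are the limit $s\to1^-$ without condition \eqref{eq:small}, and the strong compactness of optimal controls in that regime when $J^-<J^+$.

\end{document}
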